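\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\KS}{\mathrm{KS}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{center}
{\LARGE \textbf{Unbiasedness is undecidable for rank tests arbitrarily
close to the two-sample Kolmogorov-Smirnov test}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract:}\textit{ Fix a rational $\alpha\in(0,1)$ and any
$\varepsilon>0$. We prove that no algorithm can decide whether a
nonrandomized two-sample rank test of exact level $\alpha$ is unbiased
against all continuous alternatives. This remains true for tests with
equal sample sizes that differ from the Kolmogorov-Smirnov test on at
most a fraction $\varepsilon$ of the orderings of the observations.
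Here the sample size is part of the input. For randomized rank tests
with rational rejection probabilities, the problem is undecidable
already for one fixed pair of sample sizes, with only three
observations in the second sample.}

\section{Introduction}

A nonrandomized two-sample rank test is a finite list of the orderings
at which the hypothesis is rejected, and its level is found by
counting. We would also like to check that the test is unbiased, so
that it never rejects a false hypothesis less often than a true one.
This property can fail for the two-sided Wilcoxon test \cite{Su} and
for the Kolmogorov-Smirnov test \cite{GK,Bu}. Bubeliny \cite{Bu}
treated the smallest levels of the latter by finding the alternative of
least power. The answer turned out to depend irregularly on the level
and the sample sizes, and he asked for the exact relation.

Behind this question stands a general one. Can we tell from the
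rejection region whether a rank test is unbiased? We show that we
cannot. At any rational level, for instance $0.05$, a small change in
the rejection region of the Kolmogorov-Smirnov test with a suitable
common sample size gives a nonrandomized test that is biased if and
only if a prescribed computer program halts (Theorem \ref{main}). If
randomization is allowed, a first sample of fixed size and a second
sample of three observations are enough (Theorem \ref{three}). These
results do not exclude criteria for special families of tests, such as
the Kolmogorov-Smirnov tests themselves. They show that no effective
criterion extends to all the tests near them.

\section{Biasedness and unbiasedness of two-sample rank tests}

Let $x_1,\dots,x_n$ and $y_1,\dots,y_m$ be independent samples from
continuous distribution functions $F$ and $G$, and put $N=n+m$. We test
$F=G$ against $F\ne G$. The ordering of the observations is recorded by
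a word $w\in\{0,1\}^N$, where $w_i=1$ if the $i$-th smallest
observation is a $y$. Let $W_{n,m}$ be the set of these words. A
\emph{rank test} is a function $\varphi:W_{n,m}\to[0,1]$ giving the
probability of rejection. It is \emph{rational} if its values are
rational, and \emph{nonrandomized} if they lie in $\{0,1\}$. Under the
hypothesis $w$ is uniformly distributed, and we write $P_0$ and $E_0$
for this law. The test is \emph{unbiased at level $\alpha$} if
$E_0\varphi=\alpha$ and its power is at least $\alpha$ for all
continuous $F,G$. Thus all levels are exact.

Given $w$, the numbering of the observations within each sample is
uniformly distributed. A procedure that uses this numbering, for
example to select subsamples, is therefore turned into a rank test with
the same power by averaging. We denote by
$D_{n,m}=\sup|\hat F_n-\hat G_m|$ the Kolmogorov-Smirnov statistic.
Throughout, $\alpha\in(0,1)$ is a fixed rational number, and $\KS_n$ is
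the nonrandomized test that rejects when the $p$-value of $D_{n,n}$ is
at most $\alpha$.

After applying $F$ to all observations, the first sample has the
uniform law $U$ on $[0,1]$. The second has a law on $[0,1]$, again
called $G$, which may have atoms. We identify laws with their
distribution functions and put $z=G-U$ and $G_\tau=U+\tau z$. The
symbol $\|\cdot\|$ denotes the $L^2$ norm. For any real function $\psi$
on $W_{n,m}$ let $\beta_\psi(G)=E\psi(w)$. The quantile coupling gives,
for every test $\varphi$,
\begin{equation}\label{lip}
|\beta_\varphi(G)-\beta_\varphi(G')|\le nm\int_0^1|G(t)-G'(t)|\,dt .
\end{equation}
Hence $\varphi$ is unbiased if and only if
$\beta_\varphi(G)\ge\beta_\varphi(U)$ for all laws on $[0,1]$, and it
suffices to check laws with a positive density.

Call a law an \emph{$H$-staircase} if it is concentrated on multiples
of $1/H$ and its masses are multiples of $1/H$. There are at most $4^H$
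of them. For any $G$, the staircase
$G'(t)=\lfloor HG(\lfloor Ht\rfloor/H)\rfloor/H$ satisfies
\begin{equation}\label{net}
\int_0^1|G-G'|\le 2/H,\qquad \sup|G'-U|\le\sup|z|+2/H .
\end{equation}
So a biased rational test can always be exposed by a finite computation
with a staircase. The difficulty lies in recognizing the unbiased ones.

The derivative of $\beta_\psi(G_\tau)$ at $\tau=0$ equals
\[
m\int\sum_{i=1}^N\binom{N-1}{i-1}y^{i-1}(1-y)^{N-i}
E_0[\psi\mid w_i=1]\;(G-U)(dy).
\]
It vanishes for all $G$ if and only if $\sum_w\psi(w)w_i$ does not
depend on $i$. We then call $\psi$ \emph{balanced}. The common value of
these sums is $\binom{N-1}{m-1}E_0\psi$. Every unbiased test is
balanced, because the uniform density can be perturbed in both
directions.

At the smallest levels of the Kolmogorov-Smirnov test, studied in
\cite{GK,Bu}, the power is a single integral that can be minimized
pointwise in $G(t)$. The simplest case goes back to Lehmann \cite{Le}:
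\begin{equation}\label{leh}
P(D_{2,2}=1)=2\int_0^1\big((1-t)G(t)^2+t(1-G(t))^2\big)\,dt
=\tfrac13+2\|z\|^2 .
\end{equation}
General power functions are much richer. Call a function on $[0,1]^m$ a
\emph{kernel} of degree at most $n$ if, on each of the $m!$ closed
simplices given by an ordering of its arguments, it agrees with a
polynomial of degree at most $n$ with rational coefficients.

\begin{lemma}\label{ker}
For every kernel $k$ of degree at most $n$ one can compute a
rational-valued function $\psi$ on $W_{n,m}$, depending linearly on
$k$, such that $\beta_\psi(G)=\int k\,dG^m$ for all $G$.
\end{lemma}
\begin{proof}
We may symmetrize $k$. Given $y_1\le\dots\le y_m$, the probabilities of
the words are the multinomial probabilities of degree $n$ in the
spacings $y_1,y_2-y_1,\dots,1-y_m$. These form a basis over $\mathbb Q$
of the polynomials of degree at most $n$. Take for $\psi$ the
coefficients of $k$ in this basis.
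\end{proof}

\begin{lemma}\label{second}
Let $n,m\ge2$, let $\psi$ be balanced and let $G$ have no atoms.
Suppose that $|E\psi|\le B$ whenever the observations are independent,
$y_1,y_2$ are constants, the other $y$'s have law $G_\tau$ for some
$\tau\in[0,1]$, each of $x_1,x_2$ is uniform on a subinterval of
$[0,1]$, and the other $x$'s have law $U$. Then
\[
|\beta_\psi(G)-\beta_\psi(U)|\le N^4B\|z\|^2 .
\]
In particular this holds with $B=\max|\psi|$.
\end{lemma}
\begin{proof}
The second derivative of $\beta_\psi(G_\tau)$ is
$m(m-1)\iint\kappa\,dz\,dz$, where $\kappa(y,y')$ is the expectation of
$\psi$ under $G_\tau$ given $y_1=y$, $y_2=y'$. The function $\kappa$ is
continuous. Divide $[0,1]$ into intervals $I_i=[ih,(i+1)h]$. Since
$z(0)=z(1)=0$, summation by parts gives
\[
\iint\kappa\,dz\,dz=\lim_{h\to0}\sum_{i,j}\Delta_{ij}\,z(ih)z(jh),
\]
where $\Delta_{ij}$ is the alternating sum of $\kappa$ over the corners
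of $I_i\times I_j$. Write $\Delta_{ij}=E\Delta\psi$, where $\Delta\psi$
is the corresponding sum of four values of $\psi$. This sum vanishes
unless each of $I_i,I_j$ contains an $x$. Therefore, uniformly in $i$
and $j$,
\begin{align*}
\Delta_{ij}&=n(n-1)h^2E[\Delta\psi\mid x_1\in I_i,\ x_2\in I_j]+O(h^3)
\qquad(i\ne j),\\
\Delta_{ii}&=nhE[\Delta\psi\mid x_1\in I_i]+O(h^2).
\end{align*}
The conditional expectations are at most $4B$ in absolute value. Hence
$|\iint\kappa\,dz\,dz|\le8n^2B\|z\|^2$, and Taylor's formula proves the
claim.
\end{proof}

For multinomial data the power is a polynomial in finitely many
parameters, and unbiasedness belongs to real algebraic geometry
\cite{Mc}. Here the parameter is a function, and the probabilities of
words are the subsequence densities studied in \cite{HKP,Ke}. Hatami
and Norine \cite{HN} proved that linear inequalities between graph
densities are undecidable; see \cite{BRW,CLMW} for weighted graphs and
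tournaments. From them we take the plan of representing integers by
their reciprocals and penalizing all other values. We must meet two
further restrictions. With three observations the power is only cubic
in $G$, and without randomization its coefficients can only be $0$
or $1$.

Let $S\subset\{0,1,2,\dots\}$ be computably enumerable, for example the
set of codes of halting programs. By the
Davis-Putnam-Robinson-Matiyasevich theorem \cite{Ma}, there is a
polynomial $P$ with integer coefficients such that $e\in S$ if and only
if $P(e,X_1,\dots,X_p)=0$ has a solution in integers. Let $d$ exceed
the degree of $P$, and put
\[
q=a_0a_1\cdots a_p,\qquad
\widetilde P=q^d\,P\Big(e,\frac1{a_1}-\frac1{a_0},\dots,
\frac1{a_p}-\frac1{a_0}\Big).
\]
Both are polynomials in $a_0,\dots,a_p$ without constant term. They can
therefore be evaluated by a fixed list of instructions $a_l=g_l(a)$,
$p<l\le r$, ending with $a_{r-1}=\widetilde P$ and $a_r=q$. Each $g_l$
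has the form $a_i+a_j$, $a_ia_j$ or $\gamma(e)a_i$, with $i,j<l$ and
$\gamma$ an integer polynomial. Thus an instruction involves at most
three of the variables. Put
$\omega(t)=\frac12t^{24}\dist(1/t,\mathbb Z)$ and $\omega(0)=0$. For an
arbitrary $a\in[-1,1]^{r+1}$ define $\sigma(a)\ge0$ by
\[
\sigma(a)^2=\sum_{l=p+1}^r(a_l-g_l(a))^2+\sum_{j=0}^p\omega(a_j)^2 .
\]

\begin{lemma}\label{arith}
Let $D=2d+48$. There is an integer polynomial $C_e\ge1$ in $e$ such
that $a_r^D\le C_e\sigma(a)^2$ for all $e\notin S$ and all
$a\in[-1,1]^{r+1}$.
\end{lemma}
\begin{proof}
Let $\lesssim$ denote inequality up to a factor bounded by a fixed
polynomial in $e$. Induction along the instructions gives
$|a_r-q|\lesssim\sigma$ and $|a_{r-1}-\widetilde P|\lesssim\sigma$.
We need the equation $\widetilde P=0$ to be enforced as well, and we
do this by the following convention, in force in the definition of
$\sigma$ and from now on: \emph{the instruction with $l=r-1$ enters
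every sum over $l$ together with the extra term $a_{r-1}^2$}. That is,
$(a_l-g_l)^2$ stands for $(a_{r-1}-g_{r-1})^2+a_{r-1}^2$ when $l=r-1$.
This expression still involves at most three variables, and we obtain
$|\widetilde P|\lesssim\sigma$.

Suppose $q\ne0$, and let $k_j$ be an integer nearest to $1/a_j$ for
$j\le p$. Since $|a_j|\ge|q|$, both $|k_j|$ and $|1/a_j|$ are at most
$2/|q|$, and $|k_j-1/a_j|\le2\sigma|q|^{-24}$. As $e\notin S$, the mean
value theorem yields
\[
1\le|P(e,k_1-k_0,\dots,k_p-k_0)|
\lesssim|q|^{-d}|\widetilde P|+|q|^{-d-24}\sigma .
\]
So $|q|^{d+24}\lesssim\sigma$, which also holds for $q=0$. Since
$|a_r-q|\lesssim\sigma$, we get $|a_r|^{d+24}\lesssim\sigma$.
\end{proof}

The penalty $\omega$ is not a polynomial. We produce it from the
spectrum of the harmonic oscillator, which was used to encode
Diophantine equations, for another purpose, by Kieu \cite{Ki}. Fix a
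rational $c\in(0,1)$. For $a\in[-1,1]$, a finite measure $\nu$ on
$[0,1]$ and a number $M$, put
\begin{align}
u(t)&=(1-t)^2\int\Big(\big(a^2-(y-c)^2\big)\frac{(t-y)_+^2}{2}
+(y-c)\frac{(t-y)_+^3}{3}\Big)\,\nu(dy),\label{udef}\\
R_c(a;\nu,M)&=\int_0^1\Big(-a^8u''+\big((t-c)^2-2a^3-a^4\big)u\Big)^2dt
+\Big(\int_0^1(a^2+t-c)u\,dt-a^{20}M\Big)^2.\nonumber
\end{align}
This is a nonnegative quadratic form in $(\nu,M)$ and a polynomial
in $a$.

\begin{lemma}\label{osc}
Always $R_c(a;\nu,1)\ge\omega(a)^2$. Conversely, for $a=1/k$ with $k$ a
large integer, there is a positive measure $\nu$ on $[c-a,c+a]$ of mass
at most $1$ such that $R_c(a;\nu,1)$ tends to zero faster than every
power of $1/k$.
\end{lemma}
\begin{proof}
Let $a\ne0$ and $R=R_c(a;\nu,1)$. Extended by zero outside $[0,1]$, the
function $u$ belongs to the Sobolev space $H^2(\mathbb R)$. The
operator $-a^8\frac{d^2}{dt^2}+(t-c)^2$ on $L^2(\mathbb R)$ has a
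complete system of eigenfunctions with eigenvalues $(2j+1)a^4$,
$j=0,1,\dots$. Hence $\sqrt R\ge2a^4\dist(1/a,\mathbb Z)\|u\|$. The
second term of $R$ gives $a^{20}\le\sqrt R+2\|u\|$. Multiplying this by
$a^4\dist(1/a,\mathbb Z)\le1$, we obtain $2\omega(a)\le2\sqrt R$.

Now let $a=1/k$, and let $h_k$ be the Hermite function of norm one, so
that $-h_k''+\xi^2h_k=(2k+1)h_k$. The usual recurrences give
$\|\xi^ih_k^{(j)}\|=O(k^{(i+j)/2})$ for fixed $i,j$. It follows that
the norms of $\xi^ih_k^{(j)}$ over $|\xi|\ge k/4$ decay faster than
every power of $1/k$. Put $\tilde h(\xi)=h_k(\xi)\vartheta(\xi/k)$,
where $\vartheta$ is smooth, equals $1$ on $[-\frac14,\frac14]$ and
vanishes outside $[-\frac12,\frac12]$. Since $h_k$ is an eigenfunction
of the Fourier transform, $|\int(1+\xi)h_k\,d\xi|$ equals
$\sqrt{2\pi}|h_k(0)|$ for even $k$ and $\sqrt{2\pi}|h_k'(0)|$ for odd
$k$. The values
\[
h_{2l}(0)^2=\pi^{-1/2}4^{-l}\binom{2l}{l},\qquad
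h_{2l+1}'(0)^2=(4l+2)h_{2l}(0)^2
\]
show that $J=\int(1+\xi)\tilde h\,d\xi$ satisfies $|J|\ge1/k$ for large
$k$. Consider
\[
u_*(t)=a^{16}J^{-1}\tilde h\big((t-c)/a^2\big),
\]
which is supported in $|t-c|\le a/2$. For $u=u_*$ the second term of
$R$ is zero, and the first decays faster than every power of $1/k$.

It remains to obtain $u_*$ from a positive measure. The function
$v=u_*/(1-t)^2$ satisfies $\int|v^{(4)}|=O(a^{15}a^{-8}k^2)=O(a^5)$.
Let $\nu$ have the density
\[
f(y)=1+\int_{c-a}^y\frac{v^{(4)}(t)}{a^2-(t-c)^2}\,dt=1+O(a^3)
\]
on $[c-a,c+a]$, and zero elsewhere. In the sense of distributions, the
fourth derivative of the integral in (\ref{udef}) is
$(a^2-(t-c)^2)f'$. This equals $v^{(4)}$, since the factor vanishes at
the two jumps of $f$. The integral and $v$ both vanish for $t<c-a$, so
they coincide and $u=u_*$.
\end{proof}

We now store all the variables $a_j$ and all the measures $\nu$ in one
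measure $G$, near distinct points of $(0,1)$.

\begin{lemma}\label{cubic}
There are a rational polynomial $\ell\ge0$ with $\int_0^1\ell=1$ and
symmetric kernels $k_e$ in three variables, of bounded degree and with
coefficients in $\mathbb Q[e]$, such that $K_e(G)=\int k_e\,dG^3$ has
the following properties.
\begin{enumerate}
\item If $e\notin S$, then $K_e(G)\ge0$ for every finite positive
measure $G$ on $[0,1]$.
\item If $e\in S$, then for every $C\ge0$ there is a law $G$ with
compact support in $(0,1)$ such that $K_e(G)+C\int\ell\,dG<0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose a set $\mathcal C$ of distinct rationals
$c_0,\dots,c_r,c_0',\dots,c_p'$ in $(0,1)$ and an even integer
$b>D(p+1)$. Let $\ell(y)$ be proportional to
$\prod_{c\in\mathcal C}(y-c)^b$, and let $\chi_c$ be this product with
the factor belonging to $c$ omitted. Given $G$, let $\mu_j$ be the
image of the measure $\chi_{c_j}G$ under $y\mapsto y-c_j$, let $M_j$ be
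its mass, and let $\nu_j=\chi_{c_j'}G$. Let $I_l$ be the set of indices
of the variables in the $l$-th instruction. Define
\begin{align*}
K_e(G)=16C_e\Big\{&M_0\sum_{j=1}^r(M_j-M_0)^2
+\sum_{l=p+1}^rM_0^{3-|I_l|}\int(a_l-g_l)^2\prod_{i\in I_l}\mu_i(da_i)\\
&+\sum_{j=0}^p\int R_{c_j'}(a;\nu_j,M_0)\,\mu_j(da)\Big\}
-M_0^2\int a^D\mu_r(da),
\end{align*}
where, as in $\sigma$, the integrand for $l=r-1$ includes $a_{r-1}^2$.
Every term is homogeneous of degree three in $G$. The functions $u$ and
$u''$ are integrals with respect to $\nu$ of polynomials in $(a,t,y)$
multiplied by $1\{y\le t\}$. Integration in $t$ therefore produces
kernels, and $K_e$ has the required form.

Let $e\notin S$. If $M_0=0$, the negative term vanishes, so we may
assume $M_0=1$. Put $\Delta=\max_j|M_j-1|$. If $\Delta\ge\frac12$, then
$K_e(G)\ge16\Delta^2-(1+\Delta)\ge0$. Otherwise all $M_j$ lie in
$[\frac12,\frac32]$. Take independent $a_j$ with laws $\mu_j/M_j$. By
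Lemmas \ref{osc} and \ref{arith},
\[
K_e(G)\ge2C_eE\sigma(a)^2-\tfrac32Ea_r^D\ge0 .
\]

Let $e\in S$, with a solution $X_1,\dots,X_p$. For a large integer $L$
put $a_0=1/L$ and $a_j=1/(L+X_j)$ for $1\le j\le p$, and compute the
other $a_l$ by the instructions. Then all $a_l$ are $O(1/L)$,
$a_{r-1}=0$ and $a_r\sim L^{-p-1}$. Let $\nu^{(j)}$ be the measure
given by Lemma \ref{osc} for $a_j$ and $c_j'$, and put
\[
G=\sum_{j=0}^r\chi_{c_j}^{-1}\delta_{c_j+a_j}
+\sum_{j=0}^p\chi_{c_j'}^{-1}\nu^{(j)} .
\]
The mass of $G$ stays bounded away from zero and infinity, and its
support lies within $O(1/L)$ of $\mathcal C$. Hence
$\int\ell\,dG=O(L^{-b})$. Also $\mu_j-\delta_{a_j}$ and
$\nu_j-\nu^{(j)}$ have total variation $O(L^{-b})$. Consequently
$K_e(G)=-a_r^D+O(L^{-b})$. Since $b>D(p+1)$, it remains to normalize
$G$ and take $L$ large.
\end{proof}

\begin{theorem}\label{three}
For every computably enumerable set $S$ there are an integer $n_0$ and
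rank tests $\varphi_e$ of level $\alpha$ on $W_{n_0,3}$, whose values
are rational functions of $e$ over $\mathbb Q$, such that $\varphi_e$
is biased if and only if $e\in S$.

Consequently, for every fixed $m\ge3$ and every sufficiently large
fixed $n$, no algorithm decides whether a rational test of level
$\alpha$ on $W_{n,m}$ is unbiased. For these sizes the set of all rank
tests unbiased at level $\alpha$ is not semialgebraic.
\end{theorem}
\begin{proof}
Put $\Lambda(G)=\int\ell\,dG$ and $A(G)=\int f_e\,dG$, where
\[
f_e(y)=3\int_0^1\!\!\int_0^1k_e(y,y',y'')\,dy'\,dy''
-K_e(U)(\ell(y)+1).
\]
Then $\Lambda(U)=1$ and $A(U)=K_e(U)$. The functional $K_e-\Lambda A$
vanishes at $U$ together with its derivative along every segment
$G_\tau$. By Lemmas \ref{ker} and \ref{second},
$|K_e-\Lambda A|\le B_e\|z\|^2$ for all $G$ without atoms, where $B_e$
is a polynomial in $e$. Choose an integer polynomial $C=C(e)$ larger
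than both $2B_e$ and $4\|\ell'\|^2\max_{[0,1]}|f_e|$, and put
\[
\Phi_e(G)=K_e(G)+\Lambda(G)\big(C\|z\|^2-A(G)\big).
\]
This is the integral of a kernel in three variables, and $\Phi_e(U)=0$.

Let $e\notin S$. If $\Lambda(G)\ge\frac12$, then
$\Phi_e(G)\ge(C/2-B_e)\|z\|^2\ge0$. If $\Lambda(G)<\frac12$, then
$\frac12<|\Lambda(G)-1|\le\|\ell'\|\|z\|$. So $C\|z\|^2\ge A(G)$, and
$\Phi_e(G)\ge K_e(G)\ge0$. If $e\in S$, then
$\Phi_e\le K_e+(C+\max|f_e|)\Lambda$, which takes a negative value by
Lemma \ref{cubic}.

Write $\Phi_e=\beta_{\psi_e}$ by Lemma \ref{ker}, with $n_0$
independent of $e$. The values of $\psi_e$ are polynomials in $e$. Thus
$\varphi_e=\alpha+\psi_e/C'(e)$ is the required test for a large enough
integer polynomial $C'$.

Now take $S$ undecidable. Ignoring observations extends $\varphi_e$ to
all $n\ge n_0$ and $m\ge3$, which proves undecidability. If the set of
unbiased tests were semialgebraic, the real $e$ for which $\varphi_e$
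belongs to it would form a finite union of intervals and points. Then
$S$ or its complement would be finite.
\end{proof}

\begin{remark}
For $m=1$ only constant tests are balanced, so only they are unbiased.
For $m=2$ the power of a balanced test is its level plus a quadratic
form in $z$, and unbiasedness means that this form is nonnegative
definite. We do not know whether that case is decidable.
\end{remark}

We turn to nonrandomized tests. It is not enough to approximate
$\varphi_e$, because an arbitrarily small error can change the answer.
Instead we move the whole difficulty into the lower tail of the
distributions. The smallest observations will then determine a
rejection probability, and the remaining observations will realize it
exactly. For a law $G$ and $0<\delta\le1$, let
$G^{[\delta]}(t)=\delta G(t/\delta)$ for $t\le\delta$, and
$G^{[\delta]}(t)=t$ for $\delta\le t\le1$.

\begin{lemma}\label{tail}
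There are integers $s\ge d_1\ge11$ such that, given $e$ and a rational
$\eta>0$, one can compute a rational test $\zeta$ of level $\alpha$ on
$W_{s-6,6}$ with $|\zeta-\alpha|\le\eta$ and the following property. If
$e\notin S$, then $\zeta$ is unbiased. If $e\in S$, there are a law
$G_*$ without atoms and $\gamma>0$ such that
\[
\beta_\zeta(G_*^{[\delta]})=\alpha-\gamma\delta^{d_1}
\qquad(0<\delta\le1).
\]
\end{lemma}
\begin{proof}
Let $d_0$ bound the degrees of the kernels $k_e$. Put
\begin{gather*}
Q(t)=\int_{[0,t)^3}t^{d_0}k_e\Big(\frac{y_1}t,\frac{y_2}t,
\frac{y_3}t\Big)\prod_{i=1}^3(t-y_i)\,G(dy_i),\\
V(t)=\int(t-y)_+\,G(dy)-\frac{t^2}2,\qquad
\Psi(G)=\int Q(t)V(t)^2\,G(dt).
\end{gather*}
Then $\Psi$ is the integral of a kernel in six variables of bounded
degree, and $\Psi(U)=0$. For $t>0$, the number $t^{-d_0}Q(t)$ is the
value of $K_e$ at a positive measure. So $\Psi\ge0$ if $e\notin S$.

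If $G$ has mean $\frac12$, the function $V$ belonging to
$G^{[\delta]}$ vanishes on $[\delta,1]$. A change of scale then gives
$\Psi(G^{[\delta]})=\delta^{d_1}\Psi(G)$ with $d_1=d_0+11$.

Let $e\in S$. Take a law $\mu$ with compact support in $(0,1)$ and
$K_e(\mu)<0$, and let $\mu'(dy)=\mu(dy)/(Z(1-y))$, where $Z$ normalizes
the mass to one. Let $Y$ have the law $\kappa\mu'+(1-\kappa)\delta_1$
with $0<\kappa<\frac12$. Let $G$ be the law of $t_0Y$, where
$t_0=1/(2EY)$. It has mean $\frac12$. Its atom at $t_0$ contributes
\[
(1-\kappa)\,t_0^{d_0}(\kappa t_0/Z)^3K_e(\mu)V(t_0)^2
\]
to $\Psi(G)$, and the points $t<t_0$ contribute $O(\kappa^4)$. As
$\kappa\to0$, we have $t_0\to\frac12$ and $V(t_0)\to-\frac18$. Thus
$\Psi(G)<0$ for small $\kappa$. Let $G_*$ be the law of
$(1-\tau)t_0Y+\tau X$, where $X$ is independent and uniform. It has
mean $\frac12$ and no atoms. Since kernels are continuous,
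$\Psi(G_*)<0$ for small $\tau>0$.

Finally, choose $s$ large, write $\Psi=\beta_\psi$ on $W_{s-6,6}$, and
let $\zeta-\alpha$ be a small positive rational multiple of $\psi$.
\end{proof}

The next two lemmas provide the tests for the remaining observations.

\begin{lemma}\label{near}
Let $\varepsilon>0$. For all sufficiently large $n$ one can compute a
rational test $\psi_n$ on $W_{n,n}$ that is unbiased at level $\alpha$
and satisfies $E_0|\psi_n-\KS_n|\le\varepsilon$.
\end{lemma}
\begin{proof}
Fix $k$. Use $x_1,\dots,x_k$ to cut $[0,1]$ into $k+1$ cells, discard
$y_1,\dots,y_k$, and put $n'=n-k$. Let $T_j$ be the difference between
the numbers of remaining $x$'s and $y$'s below the $j$-th cut, divided
by $\sqrt{2n'}$. Condition on the cuts and on the pooled cell counts.
If some count is less than $2n'/k^3$, reject with probability $\alpha$.
Otherwise reject for large $\max_j|T_j|$, randomizing at the critical
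value so that the conditional level is $\alpha$. Averaging over the
numberings defines a rational rank test $\psi_n$.

Under the hypothesis, Donsker's theorem shows that
$(\sqrt{n/2}\,D_{n,n},\max_j|T_j|)$ converges in law to
$(\sup|B|,\max_{j\le k}|B(x_j)|)$, where $B$ is a Brownian bridge
independent of the cuts. The critical values converge to the
corresponding quantiles, conditional on the cuts. As $k\to\infty$, the
second maximum and its quantile tend almost surely to the first and its
quantile. The probability of a cell shorter than $2/k^3$ tends to zero.
Since $\sup|B|$ has a continuous law, we can fix $k$ so that
$\limsup_nE_0|\psi_n-\KS_n|<\varepsilon$.

To prove unbiasedness, let $G$ have a positive density. In the rest of
this proof $P_0$ is the conditional null law. Under $P_0$ the cell
counts of the $x$'s are multivariate hypergeometric, and
$T=(T_1,\dots,T_k)$ is symmetric about zero. Under $G$ the conditional
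law of $T$ has a density proportional to $\exp(h\cdot T)$ with respect
to $P_0$, for some $h\in\mathbb R^k$. Let $A_n(h)$ be the resulting
acceptance probability. It is even in $h$. We claim that
$A_n(h)\le A_n(0)=1-\alpha$ for all $h$ and all counts, once $n$ is
large.

Otherwise there is a sequence of counterexamples with $n\to\infty$ in
which the cell proportions have positive limits. Along it $T$ converges
under $P_0$ to a nondegenerate centred normal vector $Z$ with
covariance $\Sigma$. Its exponential moments of each order are bounded,
by Hoeffding's inequality for sampling without replacement \cite{Ho}.
The critical values tend to some $\lambda>0$. Hence $A_n$ and its first
two derivatives converge, uniformly on compact sets, to those of
\[
A(h)=P(Z+\Sigma h\in[-\lambda,\lambda]^k).
\]
Marginals of log-concave functions are log-concave \cite{Pr}, so $A$ is
log-concave. Its second derivative at zero in a direction $v\ne0$ is
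the covariance of $(v\cdot Z)^2$ and $1\{Z\in[-\lambda,\lambda]^k\}$.
This is negative, because $P(Z\in[-\lambda,\lambda]^k\mid v\cdot Z=t)$
is even, log-concave, not identically zero, and zero for large $|t|$.
Therefore $A(h)<A(0)$ for $h\ne0$.

For large $n$ the even function $A_n$ is thus concave on a fixed ball
around zero, and $A_n\le A_n(0)$ there. Uniform convergence extends
this inequality to any fixed compact set. Finally, $|T|\le R$ on the
acceptance region for some fixed $R$. For large $n$ we have
$P_0(h\cdot T\ge2R|h|)\ge\gamma>0$ uniformly in $h$. Hence
$A_n(h)\le\exp(-R|h|)/\gamma$, which handles large $|h|$ and gives a
contradiction.
\end{proof}

To remove the randomization we use the iterated rounding of Beck and
Fiala \cite{BF}, in a random form similar to that of Deville and
Till\'e \cite{DT}.

\begin{lemma}\label{round}
For every $c>0$ there is $N_0$ with the following property. Let
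$N\ge N_0$ and $n,m\ge N/3$. Let $\varphi_0$ be a rational test of
level $\theta$ on $W_{n,m}$ such that
\[
c\le\varphi_0\le1-c,\qquad
\beta_{\varphi_0}(G)\ge\theta+c\|z\|^2\quad\text{for all }G .
\]
Suppose that $\theta\binom Nm$ and $\theta\binom{N-1}{m-1}$ are
integers, and let $\chi$ be any nonrandomized test. Then one can
compute a nonrandomized test $\varphi$ that is unbiased at level
$\theta$, rejects whenever $D_{n,m}\ge4N^{-1/10}$, and satisfies
$E_0|\varphi-\chi|\le E_0|\varphi_0-\chi|+1/N$.
\end{lemma}
\begin{proof}
All estimates are for $N$ large in terms of $c$. A quantity is
\emph{negligible} if it decays faster than every power of $1/N$. Put
$\rho=N^{-1/10}$, $\Omega=\{D_{n,m}\ge4\rho\}$ and
$\varphi_1=\max(\varphi_0,1_\Omega)$. The inequality
$P(\sup|\hat F_n-F|>t)\le2\exp(-2nt^2)$ of \cite{Mas} shows that
$P(\Omega)$ is negligible when $\sup|z|\le2\rho$, and that
$1-P(\Omega)$ is negligible when $\sup|z|\ge5\rho$.

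\emph{Step 1: single words are improbable.} Suppose
$\sup|z|\le6\rho$. Every subinterval of $[0,1]$ of length $13\rho$ has
$G$-mass at least $\rho$. So, apart from an event of negligible
probability, the $y$'s leave no gap longer than $26\rho$. Given the
$y$'s and all but $1000$ of the $x$'s, a word prescribes how many of
the remaining $x$'s fall in each gap. This has conditional probability
at most $1000!\,(26\rho)^{1000}$. Hence every word has probability at
most $N^{-99}$.

Let $\Pi$ consist of the probability vectors of $w$ under all
$N^{22}$-staircases with $\sup|z|\le6\rho$, together with the vector
$(1-2\chi(w))P_0(w)$. Each $\pi\in\Pi$ has $\sum|\pi_w|=1$ and
$\max|\pi_w|\le N^{-99}$. We shall find a balanced nonrandomized test
$\varphi$ of level $\theta$, equal to $1$ on $\Omega$, such that
\begin{equation}\label{cert}
\Big|\sum_w\pi_w\big(\varphi(w)-\varphi_1(w)\big)\Big|\le2N^{-19}
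\qquad(\pi\in\Pi).
\end{equation}
These are finitely many rational conditions. Once we know that they can
be met, a finite search computes $\varphi$.

\emph{Step 2: reserved words.} For each $i<N$ reserve $2N^2$ pairs of
words outside $\Omega$ that differ by an exchange of the letters in
positions $i$ and $i+1$. All the reserved words can be chosen distinct,
since for each $i$ there are $\binom{N-2}{m-1}\ge\frac29\binom Nm$
disjoint pairs of this kind in $W_{n,m}$. For each $i$, give
$\varphi_2$ the value $w_i$ on half of the pairs and $1-w_i$ on the
other half. Put $\varphi_2=1$ on $\Omega$. On the set $W'$ of remaining
words put $\varphi_2=\varphi_0-\sum_jb_jw_j$, where
\[
\sum_jE_0[w_iw_j1_{W'}]\,b_j=E_0[(\varphi_2-\varphi_0)w_i(1-1_{W'})]
\qquad(1\le i\le N).
\]
The matrix $E_0[w_iw_j]$ has least eigenvalue
$nm/(N(N-1))\ge\frac29$, and $1-P_0(W')$ is negligible. So the $b_j$
exist and are negligible, and $0\le\varphi_2\le1$. The test $\varphi_0$
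is unbiased and hence balanced. Therefore $\varphi_2$ is balanced and
has level $\theta$.

\emph{Step 3: rounding.} Start from $X=\varphi_2$. While more than $N$
coordinates of $X$ lie in $(0,1)$, choose a vector $v\ne0$ supported on
$N+1$ of them with $\sum_wv_ww_i=0$ for all $i$. Scale it to be as
large as possible subject to both $X+v$ and $X-v$ lying in the unit
cube, and move to either point with probability $\frac12$. Each step
fixes a new coordinate at $0$ or $1$ with probability at least
$\frac12$, so the process stops almost surely.

For $\pi\in\Pi$, $\lambda=\pm N^{48}$ and $\kappa=2(N+1)\lambda^2$, put
\[
Z=\lambda\sum\pi_wX_w+\kappa\sum\pi_w^2X_w(1-X_w).
\]
A step changes $Z$ by $\pm t-\kappa\sum\pi_w^2v_w^2$, where
$t=\sum\pi_wv_w(\lambda+\kappa\pi_w(1-2X_w))$. Since
$\kappa|\pi_w|\le|\lambda|$, the Cauchy-Schwarz inequality gives
$t^2/2\le\kappa\sum\pi_w^2v_w^2$. As $\cosh t\le\exp(t^2/2)$, the
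process $\exp Z$ is a supermartingale. The final $X$ therefore
satisfies
\[
E\exp\Big(\lambda\sum\pi_w(X_w-\varphi_2(w))\Big)
\le\exp(\kappa N^{-99})\le2 .
\]
So $|\sum\pi_w(X_w-\varphi_2(w))|>N^{-19}$ has probability at most
$4\exp(-N^{29})$. Since $|\Pi|\le4^{N^{22}}+1$, some outcome avoids all
these events.

Round the at most $N$ fractional coordinates of this outcome to $0$ or
$1$, preserving their sum, which is an integer. The errors
$r_i=\sum_wX_ww_i-\theta\binom{N-1}{m-1}$ are now integers with
$|r_i|\le N$ and $\sum r_i=0$. Exchanging the two values on a reserved
pair of index $i$ moves one unit between $r_i$ and $r_{i+1}$, and $N^2$
such moves are available in each direction. Since
$|r_1+\dots+r_i|\le N^2$, we can remove all the errors. Call the result
$\varphi$. The reserved words and the last fractional words number at
most $5N^3$, and each has weight at most $N^{-99}$. Hence (\ref{cert})
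holds.

\emph{Step 4: unbiasedness.} Let $\varphi$ be any test meeting the
conditions of Step 1. The bound on $E_0|\varphi-\chi|$ follows from
(\ref{cert}), because $|\varphi-\chi|=\chi+(1-2\chi)\varphi$. By
(\ref{lip}), (\ref{net}) and (\ref{cert}),
\[
|\beta_\varphi(G)-\beta_{\varphi_1}(G)|\le3N^{-19}
\quad\text{whenever }\sup|z|\le5\rho .
\]
In particular $\psi=\varphi-\varphi_0$ satisfies
$|\beta_\psi(G)|\le4N^{-19}$ whenever $\sup|z|\le2\rho$.

Now let $G$ have no atoms. If $\sup|z|\ge5\rho$, then
$\beta_\varphi(G)\ge P(\Omega)\ge1-c\ge\theta$. If
$\rho\le\sup|z|\le5\rho$, the monotonicity of $G$ gives
$\|z\|^2\ge\rho^3/3$. Then
$\beta_\varphi(G)\ge\theta+c\rho^3/3-3N^{-19}\ge\theta$.

It remains to treat $\sup|z|\le\rho$. Let $U_I,U_J$ be uniform laws on
subintervals of $[0,1]$, and consider the polynomial
\[
f(t_1,\dots,t_4)=\int\psi\;d(U+t_1U_I+t_2U_J)^n\,
d(G_\tau+t_3\delta_y+t_4\delta_{y'})^m,\qquad0\le t_i\le1/N .
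\]
After normalization, the two distribution functions differ by at most
$\rho+4/N\le2\rho$, and the first is continuous. Transforming the first
to $U$ shows that $|f|\le(1+2/N)^N\cdot4N^{-19}\le32N^{-19}$. By
Markov's inequality, differentiating a polynomial of degree at most $N$
on an interval of length $1/N$ multiplies its maximum modulus by at
most $2N^3$. Hence
$|\partial_1\partial_2\partial_3\partial_4f(0)|\le512N^{-7}$. This
derivative is $n(n-1)m(m-1)$ times the expectation in Lemma
\ref{second}. Since $\psi$ is balanced and $\beta_\psi(U)=0$, that
lemma gives $|\beta_\psi(G)|\le512N^{-3}\|z\|^2\le c\|z\|^2$. Thus
again $\beta_\varphi(G)\ge\theta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $\alpha\in(0,1)$ be rational, let $\varepsilon>0$, and let $S$ be
computably enumerable. There is an algorithm that, given $e$, produces
an integer $n$ and a nonrandomized rank test $\varphi$ on $W_{n,n}$
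such that
\begin{enumerate}
\item $\varphi$ has level exactly $\alpha$;
\item $\varphi$ differs from $\KS_n$ on at most a fraction
$\varepsilon$ of the words, and it rejects whenever
$D_{n,n}\ge\varepsilon$;
\item $\varphi$ is biased if and only if $e\in S$.
\end{enumerate}
Consequently no algorithm decides unbiasedness in the class of
nonrandomized rank tests with properties 1 and 2.
\end{theorem}
\begin{proof}
We may assume that $\varepsilon<1$ is rational. Put
$\varepsilon'=\varepsilon/3$ and $c_0=\min(\alpha,1-\alpha)/3$. Take
$s$ and $\zeta$ from Lemma \ref{tail}, with $\eta=\varepsilon'c_0$. For
a word $v$ of length $s$, let $\theta(v)=\zeta(v)$ if $v$ contains
exactly six ones, and $\theta(v)=\alpha$ otherwise.

Let $q\ge2$ be a common denominator of these numbers. Take $n=q^J-1$
with $J$ so large that $q$ divides $\binom{2n-i-j}{n-j}$ for all
$0\le i,j\le s+2$. This is possible by Legendre's formula. Indeed, let
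$p$ be a prime factor of $q$. For every $l\le J$ with $p^l\ge2s+6$, the
residues of $n-i$ and $n-j$ modulo $p^l$ add up to at least $p^l$, and
each such $l$ contributes a factor $p$. We also take $n$ above a
threshold that depends only on $\alpha$, $\varepsilon$ and $s$. This
threshold is a constant of the algorithm.

Split a word of $W_{n,n}$ into its first $s$ letters $v$, its next
letter, and a remainder of length $2n-s-1$. For each choice of the
first $s+1$ letters, define a test of the remainder by
\[
\varphi_0=(1-\varepsilon')\psi_{n-s-1}
+\varepsilon'\Big(\alpha+c_0\big(1\{D_{2,2}=1\}-\tfrac13\big)\Big)
+\theta(v)-\alpha .
\]
Here $\psi_{n-s-1}$ comes from Lemma \ref{near} with accuracy
$\varepsilon'$. Both it and the indicator are applied to random
subsamples of the remainder and averaged. The test $\varphi_0$ has
level $\theta(v)$. By (\ref{leh}) and the choice of $n$, it satisfies
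the assumptions of Lemma \ref{round} with $c=\varepsilon'c_0$. Apply
that lemma with $\chi$ equal to $\KS_n$, viewed as a function of the
remainder. Let $\varphi$ reject the whole word when the resulting
nonrandomized test rejects the remainder. Then
$E_0\varphi=E_0\theta(v)=\alpha$.

The subsamples used by $\psi_{n-s-1}$ omit $2s+2$ of the original
observations. This changes the largest difference between the
cumulative counts of $x$'s and $y$'s by at most $2s+2$. Since the
Kolmogorov limit law is continuous, $\KS_{n-s-1}$ applied to these
subsamples agrees with $\chi$ with null probability tending to one.
Therefore $E_0|\varphi-\KS_n|\le2\varepsilon'+o(1)\le\varepsilon$,
uniformly in $e$. Moreover, the Kolmogorov-Smirnov statistic of the
remainder is $D_{n,n}+O(s/n)$, so $\varphi$ rejects whenever
$D_{n,n}\ge\varepsilon$. This proves properties 1 and 2.

Now let $F,G$ be continuous. Condition on the value $T$ of the
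$(s+1)$-th smallest observation, on which observation it is, and on
which observations lie below it. The observations below $T$ are then
independent samples from $F$ and $G$ truncated to $(-\infty,T)$. Those
above $T$ are independent of them, and are samples from $F$ and $G$
truncated to $(T,\infty)$. The tests of the remainder are unbiased.
Hence the conditional power of $\varphi$ is at least the conditional
expectation of $\theta(v)$, with equality if the two upper truncated
laws coincide. If $e\notin S$, this expectation is at least $\alpha$,
because $\zeta$ is unbiased. So $\varphi$ is unbiased.

If $e\in S$, take $F=U$ and $G=G_*^{[\delta]}$. For $T>\delta$ the
upper truncated laws coincide, and the lower ones become $U$ and
$G_*^{[\delta/T]}$ after rescaling. The conditional power is then
$\alpha-\gamma(\delta/T)^{d_1}$ if exactly six $y$'s lie below $T$, and
$\alpha$ otherwise. As $\delta\to0$, the probability that $T>\delta$
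and exactly six $y$'s lie below $T$ tends to a positive limit. On the
other hand, $P(T\le\delta)\le\binom{2n}{s+1}\delta^{s+1}$. Thus, for
some $\gamma'>0$ and all small $\delta$,
\[
\beta_\varphi(G_*^{[\delta]})\le\alpha-\gamma'\delta^{d_1}
+\binom{2n}{s+1}\delta^{s+1}<\alpha,
\]
because $s\ge d_1$. This proves property 3. The last assertion follows
by taking $S$ undecidable.
\end{proof}

\begin{corollary}\label{cor}
Consider the nonrandomized rank tests with properties 1 and 2 of
Theorem \ref{main}.
\begin{enumerate}
\item For every computable sequence of positive rationals $f(n)$, one
of these tests satisfies $0<\alpha-\inf_G\beta_\varphi(G)<f(n)$, where
$n$ is its sample size.
\item If ZFC set theory is consistent, one of these tests is unbiased
but cannot be proved unbiased in ZFC.
\end{enumerate}
\end{corollary}
\begin{proof}
By (\ref{lip}) and (\ref{net}), the least power can be computed to
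within $f(n)/3$. If the first claim failed, this would decide
unbiasedness. For the second claim, every biased test has a staircase
that proves its bias by a finite computation. So a consistent ZFC
proves no biased test unbiased. If it proved the unbiasedness of every
unbiased test in the class, we could decide the problem by searching
for a staircase and for a proof in parallel.
\end{proof}

\section{Conclusion}

The least favourable alternatives found in \cite{Bu} decide
unbiasedness at the smallest levels of the Kolmogorov-Smirnov test. We
have shown that no effective method does the same for all rank tests.
This holds at every rational level, without randomization and with
equal sample sizes, for tests that agree with the Kolmogorov-Smirnov
test on all but an arbitrarily small fraction of the orderings. The
least power of a given test can still be approximated to any accuracy.
However, by Corollary \ref{cor}, no accuracy computable from the sample
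size is enough to tell whether it equals the level.

For randomized tests, undecidability begins no later than at three
observations in one sample, provided the other sample is large enough.
The sizes in our constructions are very large, and we have not tried to
reduce them. The case of two observations remains open here, as does
the case of nonrandomized tests with one sample of bounded size.

\end{document}
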